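# Taut strings under the multiresolution criterion: few local extrema and uniform rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized taut string of Dümbgen and Kovac has the fewest local extrema within a given tube, and it converges at the optimal rate on intervals where it happens to be monotone. We replace the tube by the multiresolution confidence region and remove the monotonicity proviso. A noniterative algorithm selects the local penalties and computes the fit, in time $O(n)$ for means and $O(n\log n)$ for quantiles. For any convex loss, the fit has no more local extrema than any member of the region. It satisfies the multiresolution criterion with bounds inflated by a constant factor. This holds for all data in the least squares case, and under a regularity condition otherwise. A second algorithm lowers the factor to $1+\varepsilon$ for arbitrary convex losses, in time $n^{O(1/\varepsilon)}$. The first fit attains the adaptive rate $(\log n/n)^{\gamma/(2\gamma+1)}$ uniformly, including at local extrema and at the boundary. For piecewise strictly monotone regression functions, the logarithm disappears at fixed points between the extrema.

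## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses at fixed points $x_1<\dots<x_n$, and let $f_*$ be a regression function of interest. Building on Mammen and van de Geer (1997) and Davies and Kovac (2001), Dümbgen and Kovac (2009), henceforth DK, estimate $f_*$ by minimizing

$$T_\lambda(f):=\sum_{i=1}^n R_i(f_i)+\sum_{k=1}^{n-1}\lambda_k|f_{k+1}-f_k|$$

over $f\in\mathbb R^n$. The $R_i$ are convex functions depending on the data.

**Example I (means).** Here $R_i(t)=(t-Y_i)^2/2$. On the scale of the mean, this example also covers binary and Poisson regression (DK, Section 3.2).

**Example II (quantiles).** For $\beta\in(0,1)$ let $R_i(t)=(1-\beta)(t-Y_i)^++\beta(Y_i-t)^+$.

Taut strings were developed to find a fit with as few local extrema as possible whose residuals look like noise on every interval. This *multiresolution criterion* defines a confidence region for $f_*$; see Kovac (2007) and Davies, Kovac and Meise (2009). The guarantees of DK fall short of this goal in two respects.

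First, their algorithm minimizes the number of local extrema within the tube belonging to a given $\lambda$ (their Theorem 3.2). The tube is then narrowed iteratively until the criterion holds. The outcome is not compared with the other members of the confidence region.

Second, their rate of convergence (Theorem 7.1) applies only inside intervals on which the fit is monotone. Near a local maximum of $f_*$, their Theorem 7.2 bounds the underestimation of the peak but does not exclude spikes. Davies, Kovac and Meise (2009) study exact minimizers of the number of extrema over the region, and their bound for the overshoot is of order $\sqrt{\log n}$.

Later work has produced further algorithms for given $\lambda$ (Johnson, 2013; Kolmogorov, Pock and Rolínek, 2016). It has also produced a pointwise theory for constant $\lambda$ (Zhang and Chatterjee, 2023; Chatterjee, 2026; Ghoshal and Chatterjee, 2026; Ghoshal, Goswami and Chatterjee, 2027), in which the best $\lambda$ depends on the unknown local smoothness. Frick, Munk and Sieling (2014) and Li, Guo and Munk (2019) minimize the number of jumps, with multiscale constraints on the constant pieces only. Minami (2020) bounds the squared error for piecewise monotone signals. We know of no polynomial-time procedure with a guarantee for the original problem.

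The present paper gives such procedures. For means, a taut string computed in linear time has the following three properties simultaneously, whatever the data:

- It has no more local extrema than any member of the confidence region.
- It satisfies the criterion up to an absolute factor.
- At every design point it obeys an oracle inequality relative to every vector satisfying the criterion with halved bounds.

We prove versions of this for general losses, and we show that the factor can be reduced to $1+\varepsilon$ in polynomial time. Adaptive uniform rates on their own are available from Lepski's (1990) method. What is new is that they hold together with the first two properties.

We use a new choice of $\lambda$ and prove nothing about the iterative narrowing itself. We compare numbers of extrema, whereas Theorem 3.2 of DK also compares their heights. The complexity of the problem with factor exactly one remains open.

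Section 2 fixes notation. Section 3 contains the algorithm and the main theorem, and Section 4 the $(1+\varepsilon)$-scheme. The statistical consequences follow in Section 5, and the proofs are collected in Section 6.

## 2. The general setting

Throughout, $n\ge2$, and each $R_i:\mathbb R\to\mathbb R$ is convex with $R_i(t)\to\infty$ as $|t|\to\infty$. Its one-sided derivatives are $R_i'(t\pm)$. For an index interval $I$ we put $S_I(t\pm):=\sum_{i\in I}R_i'(t\pm)$. We write $I<J$ if $\max I<\min J$.

### 2.1. Local extrema and the multiresolution criterion

Let $N(f)$ be the number of local extrema of $f\in\mathbb R^n$, counting those at the boundary. Thus $N(f)=0$ for constant $f$. Otherwise $N(f)$ is one plus the number of runs in the sequence of signs of the nonzero increments of $f$.

For a function $\phi\ge0$ let $\mathcal C(\phi)$ consist of all $g\in\mathbb R^n$ such that

$$\sum_{i\in I}R_i'(g_i-)\le\phi(|I|)\quad\text{and}\quad\sum_{i\in I}R_i'(g_i+)\ge-\phi(|I|)\tag{1}$$

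for all index intervals $I$. For $\phi(m)=\tau\sqrt m$ with $\tau>0$ we write $\mathcal C_\tau$. In Example I, membership of $\mathcal C_\tau$ means that $|\sum_{i\in I}(g_i-Y_i)|\le\tau\sqrt{|I|}$ for all $I$.

### 2.2. Bounds on dyadic intervals

Let $\mathcal D$ be the family of $2n-1$ intervals obtained from $\{1,\dots,n\}$ by repeated bisection. A member of size $m\ge2$ has two children, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Any two members are nested or disjoint. For $d\le\log_2n$ the members of depth $d$ partition $\{1,\dots,n\}$ and have size $\lfloor n2^{-d}\rfloor$ or $\lceil n2^{-d}\rceil$.

**Lemma 2.1** *Every index interval $I$ is a disjoint union of members $D$ of $\mathcal D$ with $\sum\sqrt{|D|}\le(2+\sqrt2)\sqrt{|I|}$.*

For $D\in\mathcal D$ define possibly infinite numbers $L_D\le U_D$ by

$$t\ge L_D\iff S_D(t+)\ge-\tau\sqrt{|D|},\qquad t\le U_D\iff S_D(t-)\le\tau\sqrt{|D|}.$$

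Since the $R_i'$ are monotone, a vector satisfying (1) with $\phi(m)=\tau\sqrt m$ for all $I\in\mathcal D$ belongs to

$$\mathcal W_\tau:=\Big\{g:\ \max_{i\in D}g_i\ge L_D\ \text{ and }\ \min_{i\in D}g_i\le U_D\ \text{ for all }D\in\mathcal D\Big\}.$$

In particular $\mathcal C_\tau\subset\mathcal W_\tau$.

A union bound shows that $(f_*(x_i))_i\in\mathcal W_\tau$ with probability at least $1-\alpha$ in two standard situations. The first is Example I with $\mathcal N(0,\sigma^2)$ errors and $\tau^2=2\sigma^2\log(4n/\alpha)$. The second, by Hoeffding's inequality, is Example II with arbitrary distributions and $\tau^2=\log(4n/\alpha)/2$.

### 2.3. A regularity condition

Some of our statements require the following deterministic condition on a vector $g$.

**(R)** There are a real interval $Z$ with $g\in Z^n$, constants $0<\underline c\le\overline c$, and functions $\psi_i:Z\to\mathbb R$ with difference quotients in $[\underline c,\overline c]$, such that $\psi_i(g_i)=0$ and

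$$\Big|S_D(t\pm)-\sum_{i\in D}\psi_i(t)\Big|\le\frac\tau2\sqrt{|D|}\qquad\text{for all }D\in\mathcal D,\ t\in Z.$$

We put $\theta:=\overline c/\underline c$. Taking $t=\max_Dg$ and $t=\min_Dg$ shows that (R) implies $g\in\mathcal W_\tau$.

In Example I, every $g\in\mathcal C_{\tau/2}$ satisfies (R) with $Z=\mathbb R$ and $\psi_i(t)=t-g_i$. This includes $g=Y$. In Example II we shall take for $\psi_i(t)$ the expectation of $R_i'(t+)$.

## 3. A noniterative algorithm

### 3.1. Description

The algorithm has parameters $\tau>0$ and $\lambda_o\in(0,\tau/2]$. Step 1 intersects confidence intervals in the manner of Lepski (1990) and Goldenshluger and Nemirovski (1997). Step 2 is a greedy scan like the one in the run method of Davies and Kovac (2001).

**Step 1: blocks.** For $D\in\mathcal D$ let $L_D^*:=\max_JL_J$ and $U_D^*:=\min_JU_J$, where $J$ ranges over the members of $\mathcal D$ contained in $D$. Call $D$ *flat* if $L_D^*\le U_D^*$. Singletons are flat, so the maximal flat members partition $\{1,\dots,n\}$. We call them *blocks*.

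**Step 2: stretches.** A pair $D<D'$ in $\mathcal D$ is a *descent* if $L_D>U_{D'}$, and an *ascent* if $U_D<L_{D'}$. A block contains neither. The *upward stretch* starting at a given block is the longest union of consecutive blocks that starts there and contains no descent. *Downward stretches* are defined in the same way with ascents.

Going from left to right, partition $\{1,\dots,n\}$ into stretches of alternating direction. Do this for both initial directions, and keep a partition $P_1<\dots<P_K$ with the smaller number $K$ of stretches. The first and the last block of a stretch are its *end blocks*.

**Step 3: the fit.** Let $\hat f$ minimize

$$\sum_{i=1}^nR_i(f_i)+\lambda_o\sum_{k=1}^{n-1}|f_{k+1}-f_k|$$

among all $f$ that are nondecreasing on upward stretches, nonincreasing on downward stretches, and constant on each end block.

Within a stretch the fit is essentially a monotone regression (compare DK, Theorem 2.4). Pooling the end blocks prevents spikes at the turning points.

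### 3.2. Optimality properties

For a given vector $g$ let $\omega_i(h):=\max\{|g_j-g_i|:|j-i|\le h\}$.

**Theorem 3.1**

**(a)** *The vector $\hat f$ minimizes $T_\lambda$ for some $\lambda\in[\lambda_o,\infty)^{n-1}$ which equals $\lambda_o$ at the jumps of $\hat f$. It can be computed in time $O(n)$ in Example I and $O(n\log n)$ in Example II.*

**(b)** *$N(\hat f)\le N(g)$ for every $g\in\mathcal W_\tau$, and hence for every $g\in\mathcal C_\tau$.*

**(c)** *If some $g$ satisfies (R) and $\hat f\in Z^n$, then $\hat f\in\mathcal C_{55\theta\tau}$.*

**(d)** *Let $g$ satisfy (R). Let $i,h\in\{1,\dots,n\}$ be such that $h=1$ or $3\overline c\,\omega_i(3h)\le\tau/\sqrt h$. Then*

$$|\hat f_i-g_i|\le\Delta:=\frac{60\,\theta\,\tau}{\underline c\sqrt h},$$

*provided that $g_i\pm\Delta\in Z$.*

For least squares no assumption on the data remains.

**Corollary 3.2** *In Example I, for arbitrary $Y\in\mathbb R^n$,*

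$$\hat f\in\mathcal C_{55\tau}\qquad\text{and}\qquad N(\hat f)\le\min_{g\in\mathcal C_\tau}N(g).$$

*Moreover, for every $g\in\mathcal C_{\tau/2}$ and every $i$,*

$$|\hat f_i-g_i|\le255\min_{1\le h\le n}\big(\omega_i(h)+\tau/\sqrt h\big).$$

We have not tried to optimize the numerical constants.

### 3.3. A clipped fit for irregular losses

One more step yields pointwise bounds without (R). For $D\in\mathcal D$ of depth at most $\log_2n$, let $\mathcal N(D)$ consist of $D$ and its neighbours of the same depth, of which there are at most two. Put

$$\ell(D):=\min_{J\in\mathcal N(D)}\min(U_J^*,L_J),\qquad u(D):=\max_{J\in\mathcal N(D)}\max(L_J^*,U_J),$$

and let $\ell_i:=\max_{D\ni i}\ell(D)$ and $u_i:=\min_{D\ni i}u(D)$.

For $i$ in an upward stretch, let $\tilde f_i$ be the point of $[\max_{j\le i}\ell_j,\ \min_{k\ge i}u_k]$ closest to $\hat f_i$, where $j$ and $k$ range over that stretch. On downward stretches use $j\ge i$ and $k\le i$. If there is only one block, let $j$ and $k$ range over all indices.

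**Lemma 3.3** *The vector $\tilde f$ is well defined and satisfies $\ell_i\le\tilde f_i\le u_i$ for all $i$. Moreover, $N(\tilde f)\le N(g)$ for every $g\in\mathcal W_\tau$.*

This step costs $O(n)$ operations. We do not claim that $\tilde f$ minimizes a functional $T_\lambda$ or satisfies (1).

## 4. Arbitrary functions $R_i$ and inflation factor $1+\varepsilon$

If we ask only for the criterion and for few extrema, and allow more time, then neither (R) nor a large constant is needed. In this section arithmetic operations and rounding have unit cost. So do evaluations of $\phi$, of $R_i'(\cdot\pm)$ and of the generalized inverses of $R_i'(\cdot\pm)$. These inverses are explicit in Examples I and II.

**Theorem 4.1** *Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $\phi(1)>0$, and let $0<\varepsilon\le1$. In time $n^{O(1/\varepsilon)}$ one can compute a vector $f$ such that*

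$$f\in\mathcal C\big((1+\varepsilon)\phi\big)\qquad\text{and}\qquad N(f)\le\min_{g\in\mathcal C(\phi)}N(g).$$

Besides $\tau\sqrt m$, this covers the bounds $\phi(m)=(c_om\log n)^{1/2}+c_o\log n$ in criterion (11) of DK. The proof uses a dynamic program which remembers past residual sums with a precision proportional to the bound at each scale. The idea resembles the exponential histograms of Datar et al. (2002). The algorithm is of theoretical rather than practical interest.

## 5. Consistency

We consider a triangular scheme with design points in a fixed interval $[A,B]$ and write $\rho_n:=\log(n)/n$. A fitted vector is extended to $[A,B]$ by its value at a nearest design point. By $N(f_*)$ we mean $N\big((f_*(x_i))_i\big)$. The conditions of DK are the following.

**(C.1)** There are $m_o,m_*>0$ such that, for large $n$, every subinterval of $[A,B]$ of length $\delta\ge m_*\rho_n$ contains at least $m_on\delta$ design points.

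**(C.2)** There is a nondecreasing function $H\ge0$ with $\liminf_{s\downarrow0}H(s)/s>0$ such that $\pm\mathbb ER_i'\big((f_*(x_i)\pm s)\pm\big)\ge H(s)$ for all $i$ and all $s>0$.

**(C.3)** There are $K_1,K_2>0$ such that for all index intervals $I$ and all $\eta\ge0$,

$$\mathbb P\Big(\sup_{t\in\mathbb R}\Big|\sum_{i\in I}(R_i'-\mathbb ER_i')\big((f_*(x_i)+t)\pm\big)\Big|^2>|I|\eta\Big)\le K_1e^{-K_2\eta}.$$

We assume (C.1), take $\tau^2=c\log n$, and distinguish three cases.

(i) The losses are arbitrary, (C.2–3) hold, $c>1/K_2$, and $f_n:=\tilde f$.

(ii) We are in Example I, $f_*$ is the mean function, (C.3) holds, $c>4/K_2$, and $f_n:=\hat f$.

(iii) We are in Example II, $f_*$ is the $\beta$-quantile function, $c>4$, and $f_n:=\hat f$. The $Y_i$ have continuous distribution functions $F_i$. These have densities between fixed positive constants on an interval $Z$ which contains all points within some fixed positive distance of the range of $f_*$.

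The local benchmark is

$$e_n(x):=\inf_{0<\delta\le B-A}\Big(\sup_{y\in[A,B],\,|y-x|\le\delta}|f_*(y)-f_*(x)|+\sqrt{\rho_n/\delta}\Big).$$

**Theorem 5.1** *In each of the cases (i)–(iii) there are constants $C,\varepsilon_o>0$ such that, with probability tending to one, $N(f_n)\le N(f_*)$ and*

$$|f_n(x)-f_*(x)|\le Ce_n(x)\qquad\text{for all }x\in[A,B]\text{ with }e_n(x)\le\varepsilon_o.$$

Suppose that $f_*$ is Hölder continuous with exponent $\gamma\in(0,1]$. Choosing $\delta=\rho_n^{1/(2\gamma+1)}$ gives

$$\sup_{x\in[A,B]}|f_n(x)-f_*(x)|\le C'\rho_n^{\gamma/(2\gamma+1)}.$$

This is the bound of Theorem 7.1 of DK, now on all of $[A,B]$ and with no monotonicity assumption. In case (i) the distributional hypotheses are exactly theirs. In cases (ii) and (iii) the estimator is a taut string, and by Theorem 3.1(c) it satisfies their criterion (11) with probability tending to one.

Suppose next that $|f_*(x)-f_*(x_*)|=O(|x-x_*|^\kappa)$ near a local extremum $x_*$, for some $\kappa>0$. Then

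$$\sup_{|x-x_*|\le\rho_n^{1/(2\kappa+1)}}|f_n(x)-f_*(x)|\le C'\rho_n^{\kappa/(2\kappa+1)}.$$

Thus the rate in Theorem 7.2(b) of DK also bounds the overshoot, and it holds uniformly near $x_*$.

Between the extrema, adaptation costs nothing in rate.

**Theorem 5.2** *In case (ii) or (iii), let $f_*$ be continuous and strictly monotone on each of finitely many intervals covering $[A,B]$. Then $N(f_n)=N(f_*)$ with probability tending to one. If $x$ is an interior point of one of these intervals, and $|f_*(y)-f_*(x)|=O(|y-x|^\gamma)$ as $y\to x$ for some $\gamma>0$, then*

$$f_n(x)-f_*(x)=O_p\big(n^{-\gamma/(2\gamma+1)}\big).$$

## 6. Proofs

**Proof of Lemma 2.1.** For an initial or final part $I$ of a member $D$, we obtain the constant $1+\sqrt2$ by induction on $|D|$. The claim is clear if $I=D$ or if $I$ lies within one child. Otherwise $I$ consists of one child, of size $a$, and a proper initial or final part of the other child, of size $b\le a$. Then

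$$\sqrt a+(1+\sqrt2)\sqrt b\le(1+\sqrt2)\sqrt{a+b},$$

because $\sqrt{a+b}-\sqrt b=a/(\sqrt{a+b}+\sqrt b)\ge\sqrt a/(1+\sqrt2)$.

A general $I$ with $|I|\ge2$ is cut into a final and an initial part by the bisection of the smallest member containing it. This costs another factor $\sqrt2$. □

**Proof of Theorem 3.1(a).** Take $f_n$ and the increments $f_{k+1}-f_k$ as variables in Step 3. Each constraint then concerns a single increment. Since the $R_i$ are finite and convex, there are numbers $r_i\in[R_i'(\hat f_i-),R_i'(\hat f_i+)]$ whose partial sums $E_k:=r_1+\dots+r_k$ have the following two properties. First, $E_0=E_n=0$. Second, for $0<k<n$, the number $E_k$ is a subgradient at $\hat f_{k+1}-\hat f_k$ of the function $\lambda_o|\cdot|$ restricted to the permitted increments. Consequently:

- **(E.1)** $E_k=\lambda_o\operatorname{sign}(\hat f_{k+1}-\hat f_k)$ if $\hat f_{k+1}\ne\hat f_k$.
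- **(E.2)** $|E_k|\le\lambda_o$ if $k=0$ or $k$ is the last index of a stretch.
- **(E.3)** Suppose that $k$ and $k+1$ lie in one stretch but not in one end block. Then $E_k\le\lambda_o$ if the stretch is upward, and $E_k\ge-\lambda_o$ if it is downward.

By (E.1), the same $r_i$ show that $0$ is a subgradient of $T_\lambda$ at $\hat f$, where $\lambda_k:=\max(\lambda_o,|E_k|)$.

We turn to the running time. In Example I, the bounds $L_D$ and $U_D$ equal the mean of $(Y_i)_{i\in D}$ minus and plus $\tau/\sqrt{|D|}$. In Example II they are infinite or order statistics of $(Y_i)_{i\in D}$, and one merge sort provides all of them. The rest of Step 1 is a pass through the tree.

For an upward stretch starting at $a$, scan $k=a,a+1,\dots$ and store $M(k):=\max\{L_D:D\subset\{a,\dots,k\}\}$. For each member $D'=\{j,\dots,k\}$ with $j>a$, compare $U_{D'}$ with $M(j-1)$. At the first descent, start the next stretch at the beginning of the current block. Downward stretches are handled likewise. Each block is scanned at most twice for each initial direction, so Step 2 takes time $O(n)$.

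In Step 3, replace the constraints by a penalty with slope $\Lambda$ on forbidden increments. Truncation shows that some constrained minimizer lies in $[\min Y,\max Y]^n$. For this minimizer, $|E_k|\le\Lambda_o:=\lambda_o+n(1+\max Y-\min Y)$, so it solves the penalized problem for every $\Lambda\ge\Lambda_o$. Hence for $\Lambda>\Lambda_o$ every solution of the penalized problem obeys the constraints. Problems with such direction-dependent penalties are solved in time $O(n)$ for quadratic losses, and in time $O(n\log n)$ for piecewise linear losses with one kink each (Kolmogorov, Pock and Rolínek, 2016, Sections 4.1 and 4.2). □

**Proof of Theorem 3.1(b).** If $g$ is constant, then $\{1,\dots,n\}$ is flat and $\hat f$ is constant. So let $g$ be nonconstant. Without loss of generality its first nonzero increment is positive.

A vector that is monotone in the prescribed direction on each of $K$ alternating stretches has at most $K$ sign runs. Indeed, a nonzero increment between two stretches has the direction of one of them. It therefore suffices to prove that

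$$g\text{ has at least }K\text{ sign runs.}\tag{2}$$

Since Step 2 keeps the shorter partition, we may assume that $P_1$ is upward. We may also assume $K\ge2$.

Let $Q_s$ be the first block of $P_s$, and let $P_s$ be upward with $s<K$. By maximality, $P_s\cup Q_{s+1}$ contains a descent $D<D'$ such that $D'$ meets $Q_{s+1}$. If $D$ met $Q_{s+1}$, both intervals would lie in this flat block, which is impossible. If $D'$ met $Q_s$, it would contain $Q_s$ and leave no room for $D$. Since $g\in\mathcal W_\tau$, we obtain indices $p_s<q_s$ with

$$p_s\in P_s,\qquad\max Q_s<q_s\le\max Q_{s+1},\qquad g_{p_s}>g_{q_s}.$$

For a downward stretch the same holds with $g_{p_s}<g_{q_s}$.

For $1\le s\le K$ put $V_s:=\{q_{s-1},p_s\}$, omitting undefined elements. The displayed relations imply $\max V_s<\min V_{s+1}$. Let $z_s$ maximize $g$ over $V_s$ if $P_s$ is upward, and minimize it otherwise. Then $z_1<\dots<z_K$ and

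$$g_{z_1}>g_{z_2}<g_{z_3}>\cdots.$$

So the signs of the increments of $g$ contain an alternating subsequence of length $K-1$ which starts with a minus. It is preceded by a plus, and (2) follows. □

Parts (c) and (d) rest on the next lemma.

**Lemma 6.1** *Assume (R). Let $I$ be an index interval and $v\in Z^I$. If $v\le\hat f$ on $I$, then $\sum_{i\in I}R_i'(v_i-)\le55\theta\tau\sqrt{|I|}$. If $v\ge\hat f$ on $I$, then $\sum_{i\in I}R_i'(v_i+)\ge-55\theta\tau\sqrt{|I|}$.*

**Proof of Lemma 6.1.** By symmetry we treat only the first assertion. A *segment* is a maximal subinterval of a stretch on which $\hat f$ is constant. By (E.1–2), a segment $\{a+1,\dots,b\}$ satisfies $|E_a|,|E_b|\le\lambda_o\le\tau/2$.

Let $D\in\mathcal D$ lie in such a segment, and let $t\in Z$ be at most the value of $\hat f$ there. We claim that

$$S_D(t-)\le11\,\theta\tau\sqrt{|D|}.\tag{3}$$

This is clear if $t\le U_D$. So let $z:=U_D<t$. Then $z\in Z$, because $z\ge\min_Dg$. We assume that the stretch is upward, the other case being its mirror image.

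Let $Q$ be the end block containing $D$ if there is one, and let $Q:=D$ otherwise. Then $Q$ lies in the segment. With $k:=\max Q$, the indices $k$ and $k+1$ do not belong to one end block. Hence $E_k\le\lambda_o$ by (E.2–3). The interval $G:=\{a+1,\dots,k\}$, of size $m\ge|D|$, therefore satisfies

$$S_G(t-)\le E_k-E_a\le\tau.$$

Partition $G$ into $Q$ and the members of $\mathcal D$ which Lemma 2.1 provides for $G\setminus Q$. By the Cauchy–Schwarz inequality these pieces $J$ satisfy $\sum\sqrt{|J|}\le3.6\sqrt m$.

Each piece has $L_J\le U_D=z$. For $J\ne Q$ this holds because the stretch contains no descent. For $J=Q$ it holds because $Q$ is flat or equal to $D$. Using (R) at $t$ and at $z$, we get

$$S_J(t-)\ge S_J(z+)+\underline c|J|(t-z)-\tau\sqrt{|J|}\ge\underline c|J|(t-z)-2\tau\sqrt{|J|}.$$

Summing over $J$ gives $\tau\ge\underline c\,m(t-z)-7.2\,\tau\sqrt m$, so that $t-z\le8.2\,\tau/(\underline c\sqrt m)$. Another application of (R) yields

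$$S_D(t-)\le S_D(z-)+\overline c|D|(t-z)+\tau\sqrt{|D|}\le(2+8.2\,\theta)\tau\sqrt{|D|},$$

which proves (3).

Now split $I$ into three consecutive, possibly empty parts $I_1,I_0,I_2$. Here $I_0$ is a union of whole segments, while each of $I_1$ and $I_2$ lies within one segment. The contribution of $I_0$ is at most $\sum_{i\in I_0}r_i\le\tau$. Decompose $I_1$ and $I_2$ by Lemma 2.1, and apply (3) to each piece $D$ with $t=\max_Dv$. The total is at most

$$\tau+11\theta\tau(2+\sqrt2)\big(\sqrt{|I_1|}+\sqrt{|I_2|}\big)\le55\,\theta\tau\sqrt{|I|}.\qquad\square$$

**Proof of Theorem 3.1(c, d).** Part (c) is Lemma 6.1 with $v=\hat f$.

For (d) we show first that every block meeting $[i-h,i+h]$ has size at least $h$. This is trivial for $h=1$. Otherwise let $D\in\mathcal D$ meet this window, with $|D|\le2h$. Then $D\subset[i-3h,i+3h]$, and every member $J\subset D$ satisfies

$$|S_J(g_i\pm)|\le\frac\tau2\sqrt{|J|}+\overline c\,|J|\,\omega_i(3h)\le\Big(\frac12+\frac{\sqrt2}3\Big)\tau\sqrt{|J|}\le\tau\sqrt{|J|}.$$

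Hence $L_J\le g_i\le U_J$, and $D$ is flat. A block meeting the window thus equals $\{1,\dots,n\}$ or has a parent of size greater than $2h$. In both cases its size is at least $h$.

Next we find an interval $I\ni i$ of size $h$ on which $\hat f\ge\hat f_i$. Let $i$ lie in an upward stretch; the other case is symmetric. If $\{i,\dots,i+h-1\}$ is contained in the stretch, take this set. If not, the last block of the stretch meets the window and so has size at least $h$. Its last $h$ indices include $i$, and we take these.

Suppose that $\hat f_i>t:=g_i+\Delta$. Lemma 6.1 gives $S_I(t-)\le55\theta\tau\sqrt h$. On the other hand, $g_j\le g_i+\tau/(3\overline c\sqrt h)$ for $j\in I$. So (R) and Lemma 2.1 give

$$S_I(t-)\ge\underline c\,h\Delta-\frac{\tau\sqrt h}3-\frac{2+\sqrt2}2\,\tau\sqrt h\ge(60\theta-3)\tau\sqrt h,$$

a contradiction. The lower bound for $\hat f_i$ follows by symmetry. □

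**Proof of Corollary 3.2.** The first two assertions follow from Theorem 3.1(b, c), since $g=Y$ satisfies (R) with $Z=\mathbb R$ and $\underline c=\overline c=1$.

For the last one, let $h_*$ be the largest $h$ permitted in Theorem 3.1(d), and let $1\le h\le n$ be arbitrary. If $h\le6h_*$, then $\tau/\sqrt{h_*}\le\sqrt6\,\tau/\sqrt h$. If $h>6h_*$, then $2h_*\le n$ is not permitted, whence $\tau/\sqrt{h_*}<3\sqrt2\,\omega_i(h)$. Finally, $60\cdot3\sqrt2<255$. □

**Proof of Lemma 3.3.** We claim that $\ell_j\le u_k$ whenever $j\le k$ and $\{j,\dots,k\}$ contains no descent. Let $D\ni j$ and $D'\ni k$.

Suppose first that some $J\in\mathcal N(D)$ meets some $J'\in\mathcal N(D')$. If $J\subset J'$, then $\ell(D)\le L_J\le L_{J'}^*\le u(D')$. If $J'\subset J$, then $\ell(D)\le U_J^*\le U_{J'}\le u(D')$.

Otherwise the right neighbour $J$ of $D$ and the left neighbour $J'$ of $D'$ exist, lie in $\{j,\dots,k\}$, and satisfy $J<J'$. Then $\ell(D)\le L_J\le U_{J'}\le u(D')$. This proves the claim.

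Symmetrically, $\ell_k\le u_j$ if $\{j,\dots,k\}$ contains no ascent. Also $\ell_j<\infty$ and $u_k>-\infty$. Hence all clipping intervals contain real numbers, and $\ell_i\le\tilde f_i\le u_i$. The endpoints of these intervals are monotone in the direction of the stretch, and constant if there is only one block. The same is therefore true of $\tilde f$, so the proof of Theorem 3.1(b) applies to it. □

**Proof of Theorem 4.1.** Rescale $\phi$ and the $R_i$ so that $\phi(1)=1$. By concavity, $\phi(sx)\le s\phi(x)$ for $s\ge1$. The set $\mathcal C(\phi)$ is nonempty, as it contains any vector of minimizers of the individual $R_i$. Put $q:=\lceil7/\varepsilon\rceil$ and $\delta:=1/(qn)$.

*Discretization.* Call $t$ admissible at $i$ if $R_i'(t-)\le1$ and $R_i'(t+)\ge-1$. For such $t$ define

$$a_i(t):=\max\big(\delta\lfloor R_i'(t-)/\delta\rfloor,-n\big),\qquad b_i(t):=\max\big(\delta\lfloor-R_i'(t+)/\delta\rfloor,-n\big).$$

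Every $g\in\mathcal C(\phi)$ has admissible components and satisfies

$$\sum_{i\in I}a_i(g_i)\le\phi(|I|),\qquad\sum_{i\in I}b_i(g_i)\le\phi(|I|)\qquad\text{for all }I.\tag{4}$$

Indeed, a sum containing a term $-n$ is negative, and any other sum is bounded by (1).

The $a_i$ and $b_i$ are monotone and take $O(qn^2)$ values each. Hence we can split $\mathbb R$ into $O(qn^3)$ intervals, some of them single points, on which admissibility and all these functions are constant. Let $V$ contain one point from each interval. Replacing each $g_i$ by its representative preserves (4). It does not increase $N(g)$, because the replacement is a nondecreasing map. We therefore consider only vectors $f\in V^n$ with admissible components.

*A relaxed test.* Put $F_k:=\sum_{i\le k}a_i(f_i)$, with $F_0=0$. For each power of two $M$ with $1\le M<2n$, let $\eta_M:=\phi(M)/q$. For each nonnegative multiple $x$ of $M/q$ in $[k-2M,k]$ define

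$$G_k(M,x):=\lfloor F_k/\eta_M\rfloor-\min_{j\in\mathbb Z,\ x\le j\le k}\lfloor F_j/\eta_M\rfloor.$$

We say that $f$ *passes* if

$$G_k(M,x)\le\phi(k-x)/\eta_M+1\qquad\text{for all }k,M,x,\tag{5}$$

and the same holds with $b_i$ in place of $a_i$. Any vector satisfying (4) passes.

Conversely, suppose that $f$ passes, and let $0\le j<k\le n$ and $m:=k-j$. Choose $M$ with $m\le M<2m$, and let $x$ be the largest multiple of $M/q$ not exceeding $j$. Then $k-x\le m+M/q\le2M$, and (5) gives

$$F_k-F_j\le\phi(m+M/q)+2\eta_M\le(1+6/q)\phi(m).$$

Now $R_i'(f_i-)\le a_i(f_i)+\delta$ and $m\delta\le\phi(m)/q$. The same argument applies to the $b_i$. Therefore $f\in\mathcal C((1+7/q)\phi)\subset\mathcal C((1+\varepsilon)\phi)$.

*Dynamic programming.* It remains to minimize $N$ over the passing vectors. Define the state of $(f_1,\dots,f_k)$ to consist of:

- the value $f_k$, and the sign of the last nonzero increment if there is one;
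- the number $F_k$ and all numbers $G_k(M,x)$;
- the corresponding numbers for the $b_i$.

From $F_k$ and $G_k(M,x)$ one recovers the minimum in the definition of $G_k(M,x)$. So the state at $k$ and the value $f_{k+1}$ determine the state at $k+1$. They also determine whether a new sign run begins.

For fixed $M$, the numbers $G_k(M,x)$ form a nonincreasing sequence of at most $2q+1$ integers. Under (5) these lie in $[0,2q+1]$, so there are at most $2^{4q+2}$ such sequences. There are $O(\log n)$ scales $M$, and each of $f_k$ and $F_k$ takes $O(qn^3)$ values. Hence $n^{O(q)}$ states satisfy (5). A shortest path through the layered graph of these states, with unit cost for each new sign run, yields $f$. □

**Proof of Theorem 5.1.** Let $g_i:=f_*(x_i)$. In each case we first specify an event whose probability tends to one.

In case (i), apply (C.3) with $\eta=\tau^2$ to all members of $\mathcal D$. Outside an event of probability at most $4K_1n^{1-cK_2}$, (C.2) then gives

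$$S_J\big((\max\nolimits_Jg+s)+\big)\ge|J|H(s)-\tau\sqrt{|J|}\qquad\text{for all }J\in\mathcal D,\ s>0.$$

Thus

$$L_J\le\max\nolimits_Jg,\qquad\text{and}\qquad U_J\le\max\nolimits_Jg+s\ \text{ whenever }H(s)>2\tau/\sqrt{|J|}.\tag{6}$$

The symmetric statements with $\min_Jg$ hold on the same event.

In case (ii), (C.3) with $\eta=\tau^2/4$ shows that $g$ satisfies (R) with probability tending to one.

In case (iii), put $\psi_i:=F_i-\beta$. For each $D\in\mathcal D$ choose points at which $\sum_{i\in D}F_i$ equals $1,\dots,|D|-1$. By Hoeffding's inequality, the deviations in (R) at all these points are at most $(\tau/2-1)\sqrt{|D|}$, outside an event of probability at most $4n^2\exp(-(\tau-2)^2/2)\to0$. By monotonicity, passing to arbitrary $t$ adds at most $1$ to this bound. So (R) holds.

In all three cases $g\in\mathcal W_\tau$ on the event, which gives $N(f_n)\le N(f_*)$.

Now let $x_i$ be the design point used for $x$. For $\delta\ge m_*\rho_n$, Condition (C.1) implies

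$$|x_j-x|\le\delta\qquad\text{whenever }|j-i|\le m_on\delta-1.\tag{7}$$

Suppose that $e_n(x)\le\varepsilon_o$. Choose $\delta$ such that the expression in the definition of $e_n(x)$ takes a value $e\le2e_n(x)$. Then $\delta\ge\rho_n/e^2\ge m_*\rho_n$, provided that $\varepsilon_o$ is small.

Let $h:=\lfloor b\log(n)/e^2\rfloor$ with a small constant $b>0$. Then $h\le bn\delta$. For large $n$, uniformly in $x$,

$$4\le h\le n,\qquad3h\le m_on\delta-1,\qquad e\sqrt{c/b}\le\tau/\sqrt h\le e\sqrt{2c/b}.$$

By (7), $|g_j-f_*(x)|\le e$ for $|j-i|\le3h$.

In cases (ii) and (iii), take $b$ so small that $\sqrt{c/b}\ge6\overline c$. Since $\omega_i(3h)\le2e$, Theorem 3.1(d) applies, and $\Delta$ is at most a constant times $e$. Its proviso $g_i\pm\Delta\in Z$ holds for small $\varepsilon_o$.

In case (i), take $D\ni i$ of the depth $d$ with $h/4<n2^{-d}\le h/2$. The members of $\mathcal N(D)$ have size at least $h/8$ and lie in $[i-2h,i+2h]$. If $\varepsilon_o$ is small, (6) and the growth of $H$ at zero give $u_i\le u(D)\le f_*(x)+Ce$. Symmetrically $\ell_i\ge f_*(x)-Ce$, and Lemma 3.3 completes the proof. □

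**Proof of Theorem 5.2.** The statements about $\hat f$ in this proof hold with probability tending to one. Since $f_*$ is uniformly continuous, $\sup_xe_n(x)\to0$. So $f_n$ is uniformly consistent by Theorem 5.1.

Let $f_*$ have $K_*$ maximal intervals of monotonicity. Uniform consistency implies that $f_n$ has at least $K_*$ sign runs, whence $N(f_n)=N(f_*)$. It also implies that $f_n$ is not monotone on any fixed neighbourhood of one of the $K_*-1$ interior extrema of $f_*$. Each such neighbourhood therefore contains a boundary between two stretches. By (2) we have $K\le K_*$, so there are no other boundaries.

Suppose that $f_*$ increases on an open interval containing $[x-2\delta,x+2\delta]$, where $\delta>0$ is fixed. The design points in the latter interval then belong to a single stretch. Moreover, $\hat f$ jumps upward in both $(x-2\delta,x-\delta)$ and $(x+\delta,x+2\delta)$. So the stretch is upward, and its end blocks avoid $[x-\delta,x+\delta]$.

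Let $x_i$ be the design point used for $x$, and put

$$h:=\lceil n^{2\gamma/(2\gamma+1)}\rceil,\qquad t:=f_*(x_{i+h})+M/\sqrt h$$

with a fixed $M>0$. By (7), $f_*(x_{i+h})-f_*(x)=O((h/n)^\gamma)=O(h^{-1/2})$.

Suppose that $\hat f_i>t$, and let $a<i$ be the last index with $\hat f_a<\hat f_{a+1}$. By (E.1) and (E.3), $E_a=\lambda_o\ge E_{i+h}$. Put $\xi_j:=R_j'(t+)-\psi_j(t)$. Then

$$0\ge\sum_{j=a+1}^{i+h}R_j'(t+)\ge(i+h-a)\frac{\underline cM}{\sqrt h}+\sum_{j=a+1}^{i+h}\xi_j.$$

The $\xi_j$ are independent and centered, and their variances are bounded by a constant $\sigma^2$. The inequality of Hájek and Rényi (1955) gives

$$\mathbb P\Big(\max_{h\le m\le i+h}\frac1m\Big|\sum_{j=i+h-m+1}^{i+h}\xi_j\Big|\ge\frac{\underline cM}{\sqrt h}\Big)\le\frac{h\sigma^2}{\underline c^2M^2}\Big(\frac1h+\sum_{m>h}\frac1{m^2}\Big)\le\frac{2\sigma^2}{\underline c^2M^2}.$$

Since $M$ is arbitrary, $(f_n(x)-f_*(x))^+=O_p(h^{-1/2})$. The negative part and the case of decreasing $f_*$ are symmetric. □
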